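# Diagonal Quasi-Newton Methods for Strongly Convex Multiobjective Optimization Problems: A Linear-Rate Barrier and Its Removal by Gradient Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai–Borwein diagonal quasi-Newton (BB-DQN) method of Liu, Fan, Tang and Yang shares one positive diagonal matrix among all objectives and converges $R$-linearly on strongly convex problems. We ask how fast such a method could be if its matrices were chosen with full knowledge of the problem and without spectral bounds. The objectives are twice continuously differentiable and strongly convex, with joint condition number $\kappa$, and no step may increase any of them. For $\kappa>8$ we give a biobjective quadratic on which, from an open set of starting points, no diagonal matrices achieve a convergence factor below $1-8/\kappa$. If the gradients may also be rescaled, then $n$ iterations reach any accuracy in $\mathbb R^n$, for any number of objectives, and this number is sharp. For a single objective, not necessarily quadratic, $O(\log^3 2\kappa)$ iterations reach the exact minimizer, in any dimension, from any point where no partial derivative vanishes. With gradient scaling, this bound extends to several objectives under a conflict condition, with $\kappa$ multiplied by a constant that depends on the Jacobian. An example shows that $\Omega(\log\kappa)$ iterations can be necessary. The upper bounds are existence results, and the polylogarithmic one guarantees strict descent but not the Wolfe conditions.

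**Keywords:** Multiobjective optimization; quasi-Newton method; diagonal Hessian approximation; gradient scaling; lower bound; finite termination

## 1. Introduction

We study descent methods for the problem

$$\min_{x\in\mathbb R^n} f(x)=(f_1(x),\dots,f_m(x))^\top, \tag{MOP}$$

where each $f_i$ is twice continuously differentiable and $UI\preceq\nabla^2f_i\preceq VI$ for constants $0<U\le V$. We write $\kappa=V/U$. The case $m=1$ is included.

Fliege and Svaiter [7] introduced the multiobjective steepest descent method. With stepsize $1/V$, it converges on (MOP) with factor $\sqrt{1-1/\kappa}$ [15, Theorem 5.3]. Ansary and Panda [1] and Yang [17] added curvature information through one dense matrix shared by all objectives. Liu et al. [11] replaced it by the diagonal Barzilai–Borwein matrix of Park et al. [14] and proved that the resulting BB-DQN method converges $R$-linearly.

A second way to use curvature is to rescale the gradients, as proposed by Chen et al. [4]. In [5] the same authors showed that imbalance between objectives slows the proximal gradient method with a fixed stepsize. They also showed that scaling replaces $\kappa$ by the largest individual condition number, and that momentum replaces this number by its square root. Liu et al. [11] propose the combination of gradient scaling and diagonal matrices as future work.

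For $m=1$, diagonal methods are usually compared with the best fixed diagonal preconditioner, whose condition number we denote by $\kappa_*$. Kunstner et al. [10] need $O(\sqrt n\,\kappa_*)$ iterations per digit of accuracy. Tyurin et al. [16] report an accelerated method with leading coefficient $\sqrt{\kappa_*}+\log 2n$. In the other direction, Nesterov's tridiagonal quadratic [13] forces $\Omega(\sqrt\kappa)$ iterations per digit in high dimension. This bound covers diagonal methods, because they do not move a coordinate whose partial derivative is zero [2]. Mudrik et al. [12] study the least number of first-order steps on a given instance as a control problem.

These results leave two gaps.

(i) The upper bounds concern particular updates or fixed preconditioners. They do not separate the limits of an update from those of the diagonal form itself.

(ii) The lower bound starts at a point where all partial derivatives but one vanish. For matrices without spectral bounds, it gives no information about typical starting points.

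This leads to the following question.

> *How far can the $R$-linear rate of BB-DQN be improved by any choice of diagonal matrices, with or without gradient scaling?*

Our contributions are the following.

- **Without scaling, the rate remains linear.** For $\kappa>8$ there is a biobjective quadratic on which, from an open set of starting points, every choice of diagonal matrices has convergence factor at least $1-8/\kappa$ (Theorem 4.1). Steepest descent is therefore optimal in order among these methods.
- **With scaling, the worst case is exactly $n$ iterations.** For every $m$ and every starting point, $n$ iterations reach any prescribed accuracy (Theorem 5.3). For every $m$ and $n\ge2$, there is an instance on which $n-1$ do not suffice (Theorem 4.2).
- **Polylogarithmically many iterations suffice beyond quadratics.** For $m=1$, the exact minimizer can be reached in $O(\log^32\kappa)$ strictly decreasing steps from every point with no vanishing partial derivative. For $m\geq2$, scaling gives the bound $O(\log^3(2\kappa\Theta))$ under a conflict condition with constant $\Theta$ and an analogous condition on the starting point (Theorem 5.7). Theorem 4.2 gives a lower bound of order $\log\kappa$ on an open set of starting points.

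The matrices in the upper bounds are constructed from full knowledge of $f$ and obey no prescribed spectral bounds. These theorems describe what the diagonal form permits. They do not provide cheap updates and do not contradict oracle lower bounds.

Sect. 2 fixes notation and Sect. 3 defines the class of methods. The lower bounds are proved in Sect. 4 and the upper bounds in Sect. 5. Sect. 6 lists the remaining questions.

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$, let $\mathbf 1$ be the all-ones vector, and let $\Delta_m$ be the unit simplex. Inequalities, maxima and minima of vectors are taken componentwise. For $S\subseteq[n]$, the symbols $x_S$ and $\nabla_S$ denote restriction to the coordinates in $S$. For $A\succ0$ we put $\|x\|_A=\sqrt{x^\top Ax}$ and write $\operatorname{dist}_A$ for the associated distance. For $\mu\in\Delta_m$, let $f_\mu=\sum_i\mu_if_i$.

The following assumption is in force throughout.

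**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $UI\preceq\nabla^2f_i(x)\preceq VI$ for all $x\in\mathbb R^n$, where $0<U\le V$.

**Definition 2.1.** A point $x$ is *Pareto optimal* if $f(y)\le f(x)$ implies $f(y)=f(x)$. The set of these points is denoted by $X^*$.

The next lemma is standard. It combines [6, Theorem 3.1] with Gordan's theorem.

**Lemma 2.2.** *A point $x$ belongs to $X^*$ if and only if $\nabla f_\mu(x)=0$ for some $\mu\in\Delta_m$.*

## 3. Diagonal Descent Methods for Multiobjective Optimization Problems

For a vector $\beta>0$ of scaling factors, put $\mathcal D_\beta(x,d)=\max_i\nabla f_i(x)^\top d/\beta_i$. Given $B\succ0$, the search direction solves

$$\min_{d\in\mathbb R^n}\ \mathcal D_\beta(x,d)+\tfrac12d^\top Bd. \tag{1}$$

By the KKT conditions, $d$ solves (1) if and only if there is $\lambda\in\Delta_m$ with

$$Bd=-\sum_i\frac{\lambda_i}{\beta_i}\nabla f_i(x),\qquad \lambda_i>0\ \Longrightarrow\ \frac{\nabla f_i(x)^\top d}{\beta_i}=\mathcal D_\beta(x,d). \tag{2}$$

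In that case $\mathcal D_\beta(x,d)=-d^\top Bd$.

**Algorithm 1 (general diagonal descent method).** Given $x_0$, repeat for $k=0,1,\dots$:

1. Choose any positive definite diagonal matrix $B_k$ and any $\beta^k>0$.
2. Let $d_k$ solve (1) with $x=x_k$, $B=B_k$ and $\beta=\beta^k$.
3. Choose any $t_k>0$ with $f(x_k+t_kd_k)\le f(x_k)$, and set $x_{k+1}=x_k+t_kd_k$.

A sequence produced in this way is called a *run*. It is *unscaled* if $\beta^k=\mathbf1$ for all $k$. For $0<\sigma_1<\sigma_2<1$, the Wolfe conditions are

$$f_i(x+td)\le f_i(x)+\sigma_1t\beta_i\mathcal D_\beta(x,d)\quad(i\in[m]),\qquad \mathcal D_\beta(x+td,d)\ge\sigma_2\mathcal D_\beta(x,d). \tag{3}$$

**Remark 1.** BB-DQN produces unscaled runs that satisfy (3). This remains true if its update is replaced by any other rule yielding positive definite diagonal matrices.

**Proposition 3.1.**

(i) *Every step $s=x_{k+1}-x_k$ of a run satisfies, with $x=x_k$,*
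$$Bs=-\nabla f_\mu(x)\quad\text{for some diagonal }B\succ0\text{ and some }\mu\in\Delta_m. \tag{4}$$

(ii) *Conversely, if (4) holds and $f(x+s)<f(x)$, then $x\mapsto x+s$ is a step of Algorithm 1 with $t=1$. It is unscaled if $m=1$. It satisfies (3) provided that*
$$
\begin{aligned}
f_i(x+s)&\le f_i(x)+\sigma_1\nabla f_i(x)^\top s&&\text{for all }i,\\
\nabla f_i(x+s)^\top s&\ge\sigma_2\nabla f_i(x)^\top s&&\text{for some }i.
\end{aligned} \tag{5}
$$

*Proof.* Part (i) follows from (2) by normalizing the weights $\lambda_i/\beta_i$ and rescaling $B_k$.

For (ii), convexity gives $\beta_i:=-\nabla f_i(x)^\top s/(s^\top Bs)>0$. Put $\lambda_i=\mu_i\beta_i$. By (4), $\sum_i\lambda_i=1$. All quotients $\nabla f_i(x)^\top s/\beta_i$ are equal, so (2) holds for $d=s$ and (3) reduces to (5). If $m=1$, then $\beta_1=1$. ∎

## 4. Lower Bounds for Diagonal Descent Methods

We first show that no diagonal update can make BB-DQN superlinearly convergent on all strongly convex problems. For $n\ge2$ and $\kappa>8$, let

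$$f_1(x)=\tfrac12\|x+\mathbf1\|^2,\qquad f_2(x)=\tfrac\kappa2\|x-\mathbf1\|^2. \tag{6}$$

Every aggregated Hessian is a multiple of $I$, so a diagonal matrix can represent it exactly. By Lemma 2.2, $X^*=\{u\mathbf1:|u|\le1\}$.

**Theorem 4.1.** *Every unscaled run on (6) with $\|x_0\|\le\frac12$ satisfies*
$$\operatorname{dist}(x_{k+1},X^*)\ge\Big(1-\frac8\kappa\Big)\operatorname{dist}(x_k,X^*)\qquad\text{for all }k.$$

*Proof.* The function $f_1+f_2/\kappa=\|x\|^2+n$ does not increase, so $\|x_k\|\le\frac12$ for all $k$. Fix $k$ and put $x=x_k$ and $s=x_{k+1}-x_k$. Then $\nabla f_1(x)>0>\nabla f_2(x)$.

Suppose $\lambda_2=0$ in (2). Since $B_k$ is diagonal, $d_k=-B_k^{-1}\nabla f_1(x)<0$. Hence $\nabla f_2(x)^\top d_k>0$, which contradicts $\mathcal D_{\mathbf1}(x,d_k)\le0$. The case $\lambda_1=0$ is excluded in the same way. Both multipliers are therefore positive, and
$$\nabla f_1(x)^\top s=\nabla f_2(x)^\top s=-\gamma\quad\text{for some }\gamma\ge0.$$

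Write $x=u\mathbf1+v$ with $v\perp\mathbf1$. Then $|u|\le\frac12$, $\operatorname{dist}(x,X^*)=\|v\|$, and
$$v=\frac{1-u}2\nabla f_1(x)+\frac{1+u}{2\kappa}\nabla f_2(x).$$
It follows that $\gamma/4\le-v^\top s\le\|v\|\|s\|$. The inequality $f_2(x+s)\le f_2(x)$ reads $\frac\kappa2\|s\|^2\le\gamma$. Thus $\|s\|\le8\|v\|/\kappa$, and the triangle inequality finishes the proof. ∎

**Remark 2.** The bound needs both the diagonal form and the absence of scaling. Let $v\ne0$. The step $-v$ reaches $X^*$, and it solves (1) for $B=I$ and $\beta=(1,\kappa)$. It also solves (1) for $\beta=\mathbf1$ and any $B\succ0$ with $Bv=\nabla f_1(x)$. A dense matrix of this kind exists because $v^\top\nabla f_1(x)>0$. The slow example in [5, Example 3.1] concerns a fixed stepsize and is solved by one exact line search, whereas Theorem 4.1 covers all descent stepsizes and all diagonal matrices.

Our second example applies to scaled runs as well. Let $n\ge2$, $m\ge1$ and $q\ge2$. For $j,l\in[n]$, put
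$$z_j=-\frac{j}{nq},\qquad A_{jl}=\frac1{1-z_jz_l},\qquad b_j=\frac1{1-qz_j}.$$
Choose any points $c_1,\dots,c_m$ with $\|c_i\|_A\le1/q$, and let

$$f_i(x)=\tfrac12\|x-c_i\|_A^2-b^\top x,\qquad i\in[m]. \tag{7}$$

The proof below uses the classical displacement structure of such matrices [9].

**Theorem 4.2.** *The matrix $A$ is positive definite, with condition number $\kappa\le(22q)^{2n}$. Every run on (7) with $\|x_0\|_A\le1/q$ satisfies*
$$\operatorname{dist}_A(x_k,X^*)\ge\tfrac34\operatorname{dist}_A(x_0,X^*)>0\qquad\text{whenever }\ 32\cdot4^n(3q)^k\le q^n.$$
*In particular, this holds*

(i) *for all $k\le n-1$ if $q=12^{n+1}$;*

(ii) *for all $k\le n/2$ if $q=1536$, in which case $\kappa\le10^{10n}$.*

*Proof.* Let $Z=\operatorname{Diag}(z)$. Expanding the entries of $A$ in geometric series gives $x^\top Ax=\sum_{l\ge0}(\mathbf1^\top Z^lx)^2$. The $z_j$ are distinct, so $A\succ0$. Moreover,

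$$\|Zx\|_A\le\|x\|_A,\qquad|\mathbf1^\top x|\le\|x\|_A,\qquad b=\mathbf1+qZb. \tag{8}$$

*The condition number.* Let $p_j$ be the $j$th Lagrange basis polynomial for the nodes $z_1,\dots,z_n$. The absolute values of its coefficients sum to at most
$$\frac{(2nq)^{n-1}}{(j-1)!\,(n-j)!}\le\frac{(4nq)^{n-1}}{(n-1)!}\le(4eq)^{n-1}.$$
Since $x_j=\mathbf1^\top p_j(Z)x$, we obtain $|x_j|\le(4eq)^{n-1}\|x\|_A$. Together with $\operatorname{tr}A\le4n/3$, this gives $\kappa\le\frac43n^2(4eq)^{2n-2}\le(22q)^{2n}$.

*The Pareto set is far away.* By Lemma 2.2, $X^*=\bar x+\operatorname{conv}\{c_i\}$ with $\bar x=A^{-1}b$. Put $r_j=\prod_{l\ne j}(z_j-z_l)^{-1}$. Partial fractions give
$$\sum_j\frac{r_j}{1-tz_j}=\frac{t^{n-1}}{\prod_j(1-tz_j)}.$$
Setting $t=q$ yields $b^\top r\ge q^{n-1}2^{-n}$. The Taylor coefficients of this function at $t=0$ are the numbers $\mathbf1^\top Z^lr$. Their absolute values sum to at most $\prod_j(1-|z_j|)^{-1}\le2^n$, so $\|r\|_A\le2^n$. Hence

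$$\|\bar x\|_A\ge\frac{b^\top r}{\|r\|_A}\ge q^{n-1}4^{-n}. \tag{9}$$

*The iterates move away from the origin slowly.* Let $s=x_{k+1}-x_k$, and take $\mu$ from (4). Put $y=x_k-\sum_i\mu_ic_i$ and $g=\nabla f_\mu(x_k)=Ay-b$. By (4), $g_js_j\le0$ for every $j$. Since $z_j<0$, this gives $g^\top Zs\ge0$. Using (8),
$$b^\top s=\mathbf1^\top s+q\,b^\top Zs\le\mathbf1^\top s+q\,y^\top AZs\le(1+q\|y\|_A)\|s\|_A.$$
The function $f_\mu$ does not increase in this step, so
$$\|y+s\|_A^2-\|y\|_A^2\le2b^\top s\le2(1+q\|y\|_A)\big(\|y+s\|_A+\|y\|_A\big).$$
Therefore $\|y+s\|_A\le(2q+1)\|y\|_A+2$. Since $\|c_i\|_A\le1/q$, it follows that
$$\|x_{k+1}\|_A+3/q\le(2q+1)\big(\|x_k\|_A+3/q\big).$$
By induction, $\|x_k\|_A+3/q\le(4/q)(3q)^k$.

Under the stated condition on $k$, (9) bounds the right-hand side by $\|\bar x\|_A/8$. The distances from $x_0$ and $x_k$ to $X^*$ then both lie between $\frac78\|\bar x\|_A$ and $\frac98\|\bar x\|_A$. This proves the main claim, and (i) and (ii) follow by substitution. ∎

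## 5. Upper Bounds for Diagonal Descent Methods with Gradient Scaling

By (4), each coordinate must move against the corresponding entry of an aggregated gradient. If that entry is zero at an intermediate point, a small perturbation can give it either sign, so the coordinate is in effect free. The next lemma makes this precise for a whole path.

**Lemma 5.1.** *Let $y_0,\dots,y_N\in\mathbb R^n$. For $0\le k<N$, let $\mu^k\in\Delta_m$ and $S_k\subseteq[n]$, and put $g^k=\nabla f_{\mu^k}(y_k)$ and $s^k=y_{k+1}-y_k$. Let $S_N=\emptyset$. Suppose that*

(a) *$g_j^k=0$ for $j\in S_k$;*

(b) *for $j\notin S_k$, either $g_j^ks_j^k<0$, or else $s_j^k=0$ and $j\notin S_{k+1}$, in which case $j$ is called idle at step $k$;*

(c) *either $S_0=\emptyset$, or no index is idle at step $0$ and $0\in\operatorname{int}\operatorname{conv}\{\nabla_{S_0}f_i(y_0):i\in[m]\}$.*

*Then there are sequences $x_0=y_0,x_1,\dots,x_N$, arbitrarily close to $y_0,\dots,y_N$, all of whose steps satisfy (4). If no index is ever idle, then one can take $x_N=y_N$.*

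*Proof.* Fix $x_0=y_0$ and introduce a parameter $\eta$. For each $1\le k\le N$ and $j\in[n]$, impose one equation:
$$
\begin{aligned}
\partial_jf_{\mu^k}(x_k)+\eta\,(x_{k+1}-x_k)_j&=0&&\text{if }j\in S_k,\\
(x_k-x_{k-1})_j+\eta\,\partial_jf_{\mu^{k-1}}(x_{k-1})&=0&&\text{if }j\text{ is idle at step }k-1,\\
(x_k-y_k)_j&=0&&\text{otherwise.}
\end{aligned}
$$
The cases are disjoint by (b). For $\eta=0$, the points $x_k=y_k$ solve the system.

Let $(h_1,\dots,h_N)$ lie in the kernel of the Jacobian at this solution, and put $h_0=0$. The last two types of equation show, by induction on $k$, that $h_k$ vanishes outside $S_k$. The first type then gives $h_k=0$, because principal submatrices of $\nabla^2f_{\mu^k}$ are positive definite. By the implicit function theorem, there are solutions $x_k\to y_k$ as $\eta\downarrow0$.

If $S_0\ne\emptyset$, then $\mu^0$ does not occur in the system, and we adjust it. For small $\eta$, (c) provides $\nu\in\Delta_m$ with $\nabla_{S_0}f_\nu(x_0)=-\sqrt\eta\,(x_1-x_0)_{S_0}$. Replace $\mu^0$ by $(1-\sqrt\eta)\mu^0+\sqrt\eta\,\nu$. The first type of equation then holds for $k=0$ as well.

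At step $k$, take $B_{jj}=\eta$ for $j\in S_k$ and $B_{jj}=1/\eta$ for idle $j$. For all other $j$, take $B_{jj}=-\partial_jf_{\mu^k}(x_k)/(x_{k+1}-x_k)_j$, which tends to $-g_j^k/s_j^k>0$. For small $\eta>0$, these matrices satisfy (4). ∎

### 5.1. A bound in terms of the dimension

We enlarge the set of free coordinates at every step, much as in Chandrasekaran's method for complementarity problems [3]. To keep all objectives decreasing, we choose the weights by the fixed point argument used for market equilibria [8].

**Lemma 5.2.** *Let $y\in\mathbb R^n$ and let $C$ be a closed convex cone. There are $\nu\in\Delta_m$ and $s\in C$ such that $s$ minimizes $f_\nu(y+\cdot)$ over $C$ and $\max_i\nabla f_i(y+s)^\top s=0$.*

*Proof.* The minimizer $s(\mu)$ of $f_\mu(y+\cdot)$ over $C$ is continuous in $\mu$ by strong convexity. Put $h_i(\mu)=\nabla f_i(y+s(\mu))^\top s(\mu)$ and $h^+=\max\{h,0\}$. Since $C$ is a cone, $\mu^\top h(\mu)=0$.

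By Brouwer's theorem, the map $\mu\mapsto(\mu+h^+(\mu))/(1+\mathbf1^\top h^+(\mu))$ has a fixed point $\nu\in\Delta_m$. There $h^+=(\mathbf1^\top h^+)\nu$. Taking the inner product with $h$ gives $\|h^+\|^2=0$. Thus $h(\nu)\le0$, and $\nu^\top h(\nu)=0$ forces $\max_ih_i(\nu)=0$. ∎

**Theorem 5.3.** *Suppose that Assumption 1 holds. For every $x_0\in\mathbb R^n$ and $\varepsilon>0$, there is a run of $N\le n$ steps that strictly decreases every objective and ends with $\operatorname{dist}(x_N,X^*)<\varepsilon$. Its steps can be chosen to satisfy (3) if $\sigma_1<1/(2\kappa)$, or if all objectives are quadratic and $\sigma_1<1/2$.*

*Proof.* Start with $y_0=x_0$ and $S_0=\emptyset$. We construct $y_k$ and $S_k$ so that the compact convex set
$$M_k=\{\mu\in\Delta_m:\nabla_{S_k}f_\mu(y_k)=0\}$$
is nonempty. If $y_k\in X^*$, stop. Otherwise let $\mu^k$ minimize $\|\nabla f_\mu(y_k)\|$ over $M_k$. Then $g^k=\nabla f_{\mu^k}(y_k)$ is nonzero, and minimality gives

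$$\nabla f_\mu(y_k)^\top g^k\ge\|g^k\|^2>0\qquad\text{for all }\mu\in M_k. \tag{10}$$

Apply Lemma 5.2 at $y_k$ to the cone
$$C=\{s:\ s_j\in-g_j^k\,\mathbb R_+\text{ for all }j\notin S_k\}.$$
With the resulting $\nu$ and $s$, put $y_{k+1}=y_k+s$ and $S_{k+1}=S_k\cup\{j:s_j\ne0\}$. Each coordinate in $S_{k+1}$ can be varied in both directions without leaving $C$. Hence $\nu\in M_{k+1}$.

If $s=0$, then $\nu\in M_k$. Optimality in the direction $-g^k\in C$ then gives $\nabla f_\nu(y_k)^\top g^k\le0$, contrary to (10). So $s\ne0$. With $h_i=\nabla f_i(y_{k+1})^\top s\le0$, Assumption 1 gives

$$f_i(y_k)-f_i(y_{k+1})\ge|h_i|+\tfrac U2\|s\|^2,\qquad 0<-\nabla f_i(y_k)^\top s\le|h_i|+V\|s\|^2. \tag{11}$$

In particular, $(g^k)^\top s<0$. Since $g^k$ vanishes on $S_k$, the set $S_{k+1}$ is strictly larger than $S_k$. If $S_k=[n]$, then $y_k\in X^*$ by Lemma 2.2. The construction therefore stops at some $N\le n$.

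By (11), every objective strictly decreases, and the first line of (5) holds strictly when $\sigma_1<1/(2\kappa)$. For quadratics, the two bounds in (11) are equalities once $U\|s\|^2$ and $V\|s\|^2$ are replaced by $s^\top\nabla^2f_i\,s$. In that case $\sigma_1<1/2$ suffices. The second line of (5) holds strictly for an index with $h_i=0$.

After resetting $S_N=\emptyset$, the hypotheses of Lemma 5.1 hold. Strict inequalities survive a small perturbation, so that lemma and Proposition 3.1(ii) give the required run. ∎

By Theorem 4.2(i), the number $n$ cannot be lowered for any $m$, even if a null set of starting points is excluded.

### 5.2. A polylogarithmic bound

Let $\mathcal L=\{x:f(x)\le f(x_0)\}$. For several objectives, we need $m-1$ coordinates in which the objectives are in conflict.

**Assumption 2.** There is $P\subseteq[n]$ with $|P|=m-1$ such that
$$0\in\operatorname{int}\operatorname{conv}\{\nabla_Pf_i(x):i\in[m]\}\qquad\text{for all }x\in\mathcal L.$$

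Put $Q=[n]\setminus P$. Under Assumption 2, the vectors $\nabla_Pf_i(x)$ are affinely independent. Hence there is a unique $\mu(x)\in\Delta_m$ with $\nabla_Pf_{\mu(x)}(x)=0$, and $\mu(x)>0$. We write $G(x)=\nabla f_{\mu(x)}(x)$. Moreover, each $w_Q$ extends uniquely to a vector $w\in\mathbb R^n$ with

$$\nabla f_1(x)^\top w=\dots=\nabla f_m(x)^\top w. \tag{12}$$

Let $\Theta\ge1$ be the least constant with $\|w\|\le\Theta\|w_Q\|$ for all $x\in\mathcal L$ and all such $w$. It is finite because $\mathcal L$ is compact.

**Remark 3.** For $m=1$, Assumption 2 is void, $G=\nabla f_1$ and $\Theta=1$. For $m=2$, it says that $\partial_jf_1\,\partial_jf_2<0$ on $\mathcal L$ for one index $j$.

We first treat a scalar problem. Let $F$ be a finite $U$-strongly convex function on a Euclidean coordinate space, and fix a point $\xi_0$. Suppose that, at every $\xi$ with $F(\xi)\le F(\xi_0)$, the function $F$ is differentiable and

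$$F(\xi+w)\le F(\xi)+\nabla F(\xi)^\top w+\tfrac L2\|w\|^2\qquad\text{for all }w. \tag{13}$$

Put $K=L/U$. A move from such a point $\xi$ to $\xi'$ is *admissible* if $F(\xi')<F(\xi)$ and
$$(\xi'_j-\xi_j)\,\partial_jF(\xi)<0\qquad\text{whenever }\partial_jF(\xi)\ne0.$$

In the next two lemmas, $y$ is a point with $F(y)\le F(\xi_0)$ and $\nabla F(y)\ge0$. We let $R=\{j:\partial_jF(y)>0\}$ and write $w\le_Rw'$ for $w_R\le w'_R$. The first lemma shows that any zigzag below the level $F(y)$ can be followed, whatever the gradients at its corners are.

**Lemma 5.4.** *Let $N\ge2$. Suppose that $F(w_i)<F(y)$ for $1\le i\le N$, and that*
$$y\ge_Rw_1\le_Rw_2\ge_Rw_3\le_R\cdots w_N$$
*with alternating inequalities. Then $w_N$ can be reached from $y$ in $N$ admissible moves.*

*Proof.* The set $R$ is nonempty because $y$ is not a minimizer. Choose levels
$$F(y)>\ell_1>\dots>\ell_{N-1}>\max_iF(w_i).$$
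For odd $i<N$ and $\eta\ge0$, let $\zeta(\eta)$ minimize $F(\zeta)+\eta\sum_{j\in R}\zeta_j$ subject to $\zeta\le_Rw_i-\eta\mathbf1$. By strong convexity, $\zeta(\eta)$ is continuous. We have $F(\zeta(0))\le F(w_i)<\ell_i$, and $F(\zeta(\eta))\to\infty$ as $\eta\to\infty$.

Hence there is $\eta>0$ for which $\zeta_i:=\zeta(\eta)$ satisfies $F(\zeta_i)=\ell_i$. The constraint and the optimality conditions give
$$(\zeta_i)_R<(w_i)_R,\qquad\nabla_RF(\zeta_i)<0,\qquad\partial_jF(\zeta_i)=0\quad(j\notin R).$$
For even $i<N$, construct $\zeta_i$ symmetrically, with both strict inequalities reversed. Then every move in $y,\zeta_1,\dots,\zeta_{N-1},w_N$ is admissible. ∎

The second lemma finds a short zigzag. It uses an auxiliary point $a$, which may lie above the current level and is never visited.

**Lemma 5.5.** *Let $z$ satisfy $\nabla F(z)\ge0$, and suppose that $\delta:=F(y)-F(z)\ge\frac U2\|y-z\|^2>0$. Suppose also that there is a point $a$ with*
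$$a\ge_Ry,\qquad a+z\ge_R2y,\qquad F(a)\le F(y)+7\delta.$$
*Then $z$ can be reached from $y$ in $O(\log2K)$ admissible moves.*

*Proof.* Normalize so that $y=0$ and $F(y)=0$. Then $\frac L2\|z\|^2\le K\delta$. Define
$$\theta_0=\frac1{2K},\qquad s_i=\tfrac18\min\{\theta_i,1-\theta_i\},\qquad\theta_{i+1}=\theta_i+s_i,\qquad p_i=s_ia+\theta_{i+1}z.$$
While $\theta_i\le\frac12$, it grows by the factor $9/8$. Afterwards $1-\theta_i$ shrinks by the factor $7/8$. So $1-\theta_r\le1/(2K)$ for some $r\geq1$ with $r=O(\log2K)$.

The hypotheses on $a$ give $\theta_iz\le_Rp_i\ge_R\theta_{i+1}z$. Since $s_i+\theta_{i+1}\le1$, convexity gives
$$F(\theta_iz)\le-\theta_i\delta<0,\qquad F(p_i)\le(7s_i-\theta_{i+1})\delta<0.$$

It remains to connect the two ends. Put $w=\theta_0\min\{z,0\}$, so that $w\le0$ and $w\le\theta_0z$. Since $\nabla F(0)\ge0$, we have $\nabla F(0)^\top w\le\theta_0\nabla F(0)^\top z\le-\theta_0\delta$. By (13),
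$$F(w)\le-\theta_0\delta+K\theta_0^2\delta<0.$$
Next put $w'=z-(1-\theta_r)\max\{z,0\}$, so that $w'\le z$ and $w'\le\theta_rz$. Since $\nabla F(z)\ge0$, (13) gives
$$F(w')\le-\delta+K(1-\theta_r)^2\delta<0.$$
Now apply Lemma 5.4 to
$$0\ge_Rw\le_Rp_0\ge_R\theta_1z\le_Rp_1\ge_R\cdots\le_Rp_{r-1}\ge_Rw'\le_Rz,$$
which has $2r+2$ links. ∎

We apply Lemma 5.5 along a path of minimizers over shifted orthants. This reduces the count to a question about a convex function of one variable.

**Proposition 5.6.** *The minimizer of $F$ can be reached from $\xi_0$ in $O(\log^32K)$ admissible moves. The implied constant is absolute.*

*Proof.* Translate, reflect coordinates and add a constant so that the minimizer is $0$, $F(0)=0$ and $\nabla F(\xi_0)\ge0$. We may assume $\xi_0\ne0$. Put $v=\max\{\xi_0,0\}$. Then $v\ne0$, because $0<F(\xi_0)\le\nabla F(\xi_0)^\top\xi_0\le\nabla F(\xi_0)^\top v$. For $\tau\in\mathbb R$, define
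$$u(\tau)=\xi_0-(1-\tau)v,\qquad y(\tau)=\operatorname*{argmin}_{y\ge u(\tau)}F(y),\qquad\psi(\tau)=\frac{F(y(\tau))}{L\|v\|^2}.$$
The function $\psi$ is convex and nondecreasing. Also $y(1)=\xi_0$ and $y(0)=0$.

*Properties of $\psi$.* Let $0\le\tau\le1$. Then $\nabla F(y(\tau))\ge0$, and $y(\tau)$ agrees with $u(\tau)$ wherever this gradient is positive. On the support of $v$ we have $y(\tau)\ge\tau v$. For every real $h$, the point $y(\tau)+hv$ is feasible for the parameter $\tau+h$. By (13), $\psi$ is therefore differentiable at $\tau$. Strong convexity and (13) give

$$\psi(\tau)\ge\frac{\tau^2}{2K},\qquad\psi(\tau+h)\le\psi(\tau)+h\psi'(\tau)+\frac{h^2}2. \tag{14}$$

The derivative $\psi'$ is continuous on $[0,1]$, and $\psi(0)=\psi'(0)=0$. Hence (14) and convexity imply

$$\psi(1)\le\tfrac12,\qquad\psi'(1)\le\psi(2)\le2,\qquad\psi'(\tau)\ge\frac\tau{2K}\quad(0\le\tau\le1). \tag{15}$$

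*Good jumps.* For $0<h\le\tau\le1$, call the jump from $\tau$ to $\tau-h$ *good* if
$$\psi(\tau+h)-\psi(\tau)\le7\big(\psi(\tau)-\psi(\tau-h)\big).$$
For a good jump, Lemma 5.5 applies to $y=y(\tau)$, $z=y(\tau-h)$ and $a=y(\tau+h)$. Indeed, $a\ge_Ry+hv$ and $z\ge_Ry-hv$. The point $z$ minimizes $F$ over a convex set containing $y$, so $\delta\ge\frac U2\|y-z\|^2$. Finally, $y\ne z$ because $\psi$ is strictly increasing on $[0,1]$.

Each good jump thus costs $O(\log2K)$ moves. It suffices to pass from $1$ to $0$ in $O(\log^22K)$ good jumps.

*The last jump.* Suppose that $\psi(2^{1-i})>8\psi(2^{-i})$ for $i=1,\dots,l$. By (14) and (15), $4^{-l}/(2K)\le8^{-l}/2$, so $2^l\le K$. Hence there is $\bar\tau\in[1/(2K),1/2]$ with $\psi(2\bar\tau)\le8\psi(\bar\tau)$. The jump from $\bar\tau$ to $0$ is good.

*From $1$ to $\bar\tau$.* We proceed in phases. A phase starts at some $\tau_0\in(\bar\tau,1]$. Let $p=\psi'(\tau_0)$, and let $\tau_1$ be the least point of $[\bar\tau,\tau_0]$ with $\psi'(\tau_1)\ge p/2$. From $\tau\in(\tau_1,\tau_0]$, jump by
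$$h=\min\{\tau-\tau_1,\ \tau_0-\tau+p\}.$$
By convexity and (14),
$$\frac{\psi(\tau+h)-\psi(\tau)}h\le\frac{\psi(\tau_0+p)-\psi(\tau_0)}p\le\frac{3p}2,\qquad\frac{\psi(\tau)-\psi(\tau-h)}h\ge\frac p2.$$
So the jump is good. It either reaches $\tau_1$ or doubles $\tau_0-\tau+p$. By (15), this quantity lies between $p$ and $(2K+1)p$. The phase therefore reaches $\tau_1$ in $O(\log2K)$ jumps.

Every phase that does not end at $\bar\tau$ halves $\psi'$. By (15), $1/(4K^2)\le\psi'\le2$ on $[\bar\tau,1]$. Hence there are $O(\log2K)$ phases. ∎

We now return to (MOP).

**Theorem 5.7.** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold and that $G_j(x_0)\ne0$ for all $j\in Q$. Then some run from $x_0$ strictly decreases every objective at every step and reaches a point of $X^*$ after at most*
$$C\log^3(2\kappa\Theta)$$
*steps. In particular, if $m=1$ and no partial derivative vanishes at $x_0$, then an unscaled run reaches the minimizer in at most $C\log^3(2\kappa)$ steps.*

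*Proof.* If $Q=\emptyset$, then $x_0\in X^*$. Otherwise define
$$\Phi(x)=\max_i\big(f_i(x)-f_i(x_0)\big),\qquad F(\xi)=\min\{\Phi(x):x_Q=\xi\},$$
and let $X(\xi)$ be the unique point attaining this minimum. The function $F$ is $U$-strongly convex. For $\xi_0=(x_0)_Q$, the relation $\nabla_Pf_{\mu(x_0)}(x_0)=0$ shows that $X(\xi_0)=x_0$ and $F(\xi_0)=0$.

Let $F(\xi)\le0$ and $x=X(\xi)$. Then $x\in\mathcal L$. By optimality, zero is a convex combination of the vectors $\nabla_Pf_i(x)$ whose indices attain the maximum in $\Phi(x)$. The only such combination has weights $\mu(x)>0$. So every index attains the maximum:

$$f_i(X(\xi))=f_i(x_0)+F(\xi)\qquad\text{for all }i\in[m]. \tag{16}$$

Given $w_Q$, extend it to $w$ by (12). The common value in (12) is $G_Q(x)^\top w_Q$. Hence
$$F(\xi+w_Q)\le\Phi(x+w)\le F(\xi)+G_Q(x)^\top w_Q+\frac{V\Theta^2}2\|w_Q\|^2.$$
Since $F$ is convex, it is differentiable at $\xi$ with $\nabla F(\xi)=G_Q(x)$. Thus (13) holds with $K=\kappa\Theta^2$.

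Proposition 5.6 gives admissible moves $\xi_0,\dots,\xi_N$ to the minimizer of $F$, with $N=O(\log^3(2\kappa\Theta))$. Put
$$y_k=X(\xi_k),\qquad\mu^k=\mu(y_k),\qquad S_k=\{j:G_j(y_k)=0\}\quad(k<N),$$
and $y_N=X(\xi_N)$. Then $G(y_N)=0$, so $y_N\in X^*$. By (16), each objective strictly decreases along this path.

Condition (a) of Lemma 5.1 holds by definition. Admissibility gives (b) with no idle index. Since $S_0=P$, Assumption 2 gives (c). Lemma 5.1 and Proposition 3.1(ii) now produce a strictly decreasing run with $x_N=y_N$. ∎

**Remark 4.** Assumption 2 holds near every *regular* point $x^*\in X^*$. By this we mean that $\nabla f_{\mu^*}(x^*)=0$ for some strictly positive $\mu^*\in\Delta_m$, and that the Jacobian at $x^*$ has rank $m-1$.

To see this, let $J$ have the rows $(\nabla f_i(x^*)-\nabla f_m(x^*))^\top$ for $i<m$. Choose $m-1$ columns $P$ that maximize $|\det J_P|$. Then the condition in Assumption 2 holds at $x^*$. By Cramer's rule, all entries of $J_P^{-1}J_Q$ have modulus at most one. The set $\mathcal L\subseteq\{x:f_{\mu^*}(x)\le f_{\mu^*}(x_0)\}$ shrinks to $x^*$ as $x_0\to x^*$. By continuity, Assumption 2 holds with $\Theta^2\le2mn$ for all $x_0$ near $x^*$. The bound in Theorem 5.7 is then $O(\log^3(2n\kappa))$.

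**Remark 5.** The condition $G_j(x_0)\ne0$ excludes only a null set. Let $w_Q$ be the $j$th unit vector, and extend it by (12). Since $G_P\equiv0$, the derivative of $G_j$ along $w$ equals $w^\top G'(x)w$. By (12), the term containing the derivative of $\mu$ vanishes, leaving $w^\top\nabla^2f_{\mu(x)}(x)w>0$. So $G_j$ vanishes only on a hypersurface.

The condition cannot be dropped, by Nesterov's example [2, 13]. Scaling cannot be dropped for $m=2$ either, since Assumption 2 holds in Theorem 4.1.

## 6. Conclusion and Future Work

For two objectives, the worst-case convergence factor of a descent method with one shared diagonal matrix is at best $1-O(1/\kappa)$, whatever the update. Gradient scaling removes this barrier: $n$ iterations then suffice for any accuracy, and this number is sharp. For one objective, the best possible worst-case count from almost every starting point lies between constant multiples of $\log\kappa$ and $\log^3(2\kappa)$, although the objective need not be quadratic. The upper bound extends to several objectives under Assumption 2, with $\kappa\Theta$ in place of $\kappa$.

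We have not determined the correct power of the logarithm. We also do not know whether Theorem 5.7 survives the removal of Assumption 2, or the imposition of the Wolfe conditions with fixed parameters. Finally, it remains open how much of this speed can be attained by an update that uses only past gradients.
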